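\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Time-delayed leader-follower opinion dynamics with singular influence: mean-field limits, imitation, and freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the delayed leader-follower Hegselmann--Krause model in $\R^d$, $d\ge2$, with influence functions having a singularity $|x-y|^{-\beta}$, $1<\beta<d+1$. The initial histories are independent and Lipschitz, with bounded, compactly supported densities. An agent can hit the delayed opinion of another agent, which it follows from then on. We show that the Newtonian exponent $\beta=d$ is a sharp threshold for the mean-field limit. For $\beta<d$, the limit is the usual continuity equation. For $\beta=d$, the law of an agent converges to a different nonlinear process, in which agents are captured at a rate proportional to the delayed density and then replay the trajectory of their captor. We prove these two statements for all-to-all interactions up to the smaller delay. We prove them for all times on hierarchical networks, and for a continuum of followers when only the influence of leaders on followers is singular. For constant histories and singular influence within both groups, under a mild condition on the densities, consensus is lost in the limit. If $\beta=d$, the support of the leaders always contains its initial value. If $\beta>d$, the all-to-all system freezes on every bounded time interval.
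\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Models of opinion formation describe how pairwise interactions drive a population toward agreement or division. In the Hegselmann--Krause (HK) model \cite{HK} and its continuous-time variants, each agent is drawn toward the opinions of the others, with a strength given by an influence function. For a large population, one replaces the agents by a density and the system by a continuity equation. The mean-field problem is to justify this replacement.

Opinions need time to reach their audience, and delayed alignment models have received much attention. For positive and bounded influence, consensus is known to occur whatever the size of the delay (see e.g. \cite{RC,CP}). Mean-field limits with delay were derived in \cite{CH,CPP,PRS}. Choi, Cicolani and Pignotti \cite{CCP} proved both results for a population of leaders and followers; see \cite{Cic} for a second-order model. They stress that Lipschitz regularity plays no role in their consensus theorem and enters only in the mean-field limit. The other delayed limits just cited also use Lipschitz assumptions. This leaves open how much regularity the limit really requires, and what a large population does when that regularity is missing.

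A natural test is the influence $|x-y|^{-\beta}$ in $\R^d$, which expresses a strong preference for like-minded agents. Without delay, the mean-field limit is known for $\beta<d$ and well-prepared data \cite{Hau,CCH}, and for repulsive Coulomb and Riesz interactions with $d\le\beta<d+2$ \cite{Ser}. We refer to \cite{NS} for recent progress, including collisions in the attractive case. The expected limit also holds for two species with Newtonian interaction on the line, where the force is bounded \cite{DES}. In the opposite direction, Garroni, van Meurs, Peletier and Scardia \cite{GMPS} proved non-convergence for particles of two signs that start as specially prepared dipoles. They asked whether random data restore convergence, and whether hidden microscopic quantities affect the macroscopic evolution.

We show that, in the delayed opinion model, the mean-field equation fails from the Newtonian exponent on, even for independent data, and we identify what replaces it.

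Let $d\ge2$ and $1<\beta<d+1$. Let $V_1$ be a set of $m$ leaders and $V_2$ a set of $N$ followers. An agent $i\in V_p$ listens to the agents in given sets $A_i^q\subset V_q\setminus\{i\}$, $q\le p$. Its opinion $x_i(t)\in\R^d$ obeys
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\sum_{q\le p}\frac1{|A_i^q|}\sum_{j\in A_i^q}\Psi_{pq}\bigl(x_i(t),x_j(t-\tau_q)\bigr)\bigl(x_j(t-\tau_q)-x_i(t)\bigr),
\end{equation}
where $\tau_1,\tau_2>0$ and empty averages are zero. The influence functions are
\begin{equation}\label{kernel}
\Psi_{pq}(x,y)=\psi_{pq}(x,y)+\frac{a_{pq}}{|x-y|^{\beta}},
\end{equation}
with $a_{pq}\ge0$ and with $\psi_{pq}$ nonnegative, bounded and of class $C^1$. The \emph{complete network} is given by $A_i^q=V_q\setminus\{i\}$. It yields the system of \cite{CCP}, whose functions $\psi,\rho,\phi$ are our $\Psi_{11},\Psi_{21},\Psi_{22}$. We only omit the self-interaction, which would be undefined at $t=0$ for a constant history.

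Set $\tau:=\max\{\tau_1,\tau_2\}$ and $\tau_*:=\min\{\tau_1,\tau_2\}$. The histories $h_i=x_i|_{[-\tau,0]}$ are independent, with law $H_p$ for $i\in V_p$. Throughout the paper, $H_p$ is carried by Lipschitz paths in the ball $B_R=\{|x|<R\}$, and its time marginals have uniformly bounded densities. We write $g_p$ for the density at time $0$.

Since $\beta>1$, the attraction is unbounded, and an agent can reach a delayed opinion in finite time.

\begin{Definition}\label{capture}
An agent $i\in V_p$ is \emph{free}, and solves \eqref{model}, until the first time $\sigma$ at which $x_i(\sigma)=x_j(\sigma-\tau_q)$ for some $j\in A_i^q$ with $a_{pq}>0$. It is then \emph{captured} by $j$, and
\[
x_i(t)=x_j(t-\tau_q)\quad\text{for all }t\ge\sigma .
\]
If several agents $j$ qualify, one is drawn with probability proportional to $a_{pq}/|A_i^q|$, using an independent random variable attached to $i$.
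\end{Definition}

This defines a global solution by steps of length $\tau_*$; see Section \ref{sec2}. The rule is forced as long as the delayed path of $j$ is Lipschitz and separated from the other delayed paths. Indeed, the distance $r$ from a free agent to that path satisfies $\dot r\le C-cr^{1-\beta}<0$ when $r$ is small. In particular, for constant histories no convention is involved on $[0,\tau_*]$.

The mean-field system of \cite{CCP} for the densities $\mu^1$ of the leaders and $\mu^2$ of the followers is
\begin{equation}\label{pde}
\partial_t\mu^p_t+\nabla\cdot(\mu^p_t\,v^p_t)=0,\qquad p=1,2,
\end{equation}
with the velocity fields
\begin{equation}\label{vel}
v^p_t(x):=\sum_{q\le p}\int_{\R^d}\Psi_{pq}(x,y)(y-x)\,\mu^q_{t-\tau_q}(y)\,dy .
\end{equation}
For bounded, compactly supported densities, these fields are continuous in the whole range $\beta<d+1$. To describe the actual limit, we put
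\[
\kappa:=0\quad\text{if }\beta<d,\qquad \kappa:=|\mathbb S^{d-1}|\quad\text{if }\beta=d .
\]

\begin{Definition}\label{imit}
Let $\beta\le d$. Let $P_1,P_2$ be laws on $C([-\tau,\infty);\bar B_R)$ whose time marginals have densities $\mu^1_t,\mu^2_t$, bounded locally uniformly in $t$. We call $(P_1,P_2)$ the \emph{imitation process} if $P_p$ is the law of the following path $X$.
\begin{itemize}
\item[(a)] Its history has law $H_p$, and it solves $\dot X_t=v^p_t(X_t)$ until it is captured.
\item[(b)] It is captured by the group $q\le p$ at rate $\kappa\,a_{pq}\,\mu^q_{t-\tau_q}(X_t)$.
\item[(c)] If this happens at time $\sigma$, a path $Z$ is drawn from $P_q$ conditioned on $Z_{\sigma-\tau_q}=X_\sigma$, and $X_t=Z_{t-\tau_q}$ for all $t\ge\sigma$.
\end{itemize}
\end{Definition}

This process exists and is unique (Lemma \ref{exist}). For $\beta<d$ there are no captures, and its marginals solve \eqref{pde}. Some of our statements use the following additional assumption.
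\begin{itemize}
\item[\bf(C)] We have $a_{11},a_{22}>0$, and the histories are constant in time. The densities $g_1,g_2$ are lower semicontinuous, and the boundary of $\{g_1>0\}$ has measure zero.
\end{itemize}

Our first main result locates the threshold.

\begin{Theorem}\label{main1}
Consider the complete network, let $m,N\to\infty$, and let $i\in V_p$, $p\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $\beta<d$, the empirical measure of the paths $x_j|_{[-\tau,\tau_*]}$, $j\in V_p$, converges weakly in probability to $P_p$.
\item[(ii)] If $\beta=d$, the law of $x_i|_{[-\tau,\tau_*]}$ converges weakly to $P_p$.
\item[(iii)] If $\beta>d$ and {\rm(C)} holds, then for every $T>0$,
\[
\sup_{0\le t\le T}|x_i(t)-x_i(0)|\to0\quad\text{in probability}.
\]
\end{itemize}
Under {\rm(C)}, the expected empirical measures thus converge on $[0,\tau_*]$ for every $\beta\in(1,d+1)$. Their limit is a weak solution of \eqref{pde} if and only if $\beta<d$.
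\end{Theorem}

The threshold comes from the way the microscopic flow changes volume. Away from the delayed opinions, the singular part of the field compresses volume if $\beta<d$, preserves it if $\beta=d$, and expands it if $\beta>d$. In the first case, capture requires infinite compression, which is rare. In the second, each delayed opinion absorbs volume at an exact rate, however it moves. In the third, the expansion rate diverges with the population, so free agents cannot survive in a bounded region. Captures are visible macroscopically because a captured agent takes the velocity that its captor had at an earlier time.

The argument for $\beta\le d$ needs the initial opinion of an agent to be independent of the field it experiences. One-way influence, such as that of leaders on followers, preserves this independence for all times. We consider two such regimes.

\medskip
\noindent{\it Case (i): networks without short cycles.} Draw an edge from $i$ to $j$ if $i$ listens to $j$. For $i\in V_p$, set
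\[
\delta_0(i):=0,\qquad \delta_k(i):=\sum_{q\le p}\frac{1+\sum_{j\in A_i^q}\delta_{k-1}(j)}{\max\{1,|A_i^q|\}} .
\]
Thus $\delta_k(i)$ is small when $i$ listens to many agents, most of whom listen to many agents, and so on for $k$ generations. The main example is the \emph{hierarchical network} (cf. \cite{Shen,DJL}): the agents are ranked, leaders first, and each listens to all its predecessors. It has no directed cycles. By induction on $k$ and Ces\`aro's lemma, the average of $\delta_k$ over each group tends to zero as $m,N\to\infty$.

\medskip
\noindent{\it Case (ii): many leaders and a continuum of followers.} Here $a_{11}=a_{22}=0$. The $m$ leaders form a complete network. Their histories are deterministic Lipschitz paths in $B_R$ whose empirical measure converges weakly to $H_1$. The followers are described by the law $P_2^m$ of a path whose history has law $H_2$. This path obeys \eqref{model} and Definition \ref{capture}, listening to all leaders, with the average over followers replaced by the integral against $P_2^m$. Letting $m\to\infty$ is the passage between the two mean-field regimes of \cite{CCP}.

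\begin{Theorem}\label{main2}
Let $\beta\le d$.
\begin{itemize}
\item In Case (i), fix $n\ge1$ and take a sequence of networks with no directed cycle of length less than $2n$. If $i\in V_p$ is chosen in each network so that $\delta_n(i)\to0$, then the law of $x_i|_{[-\tau,n\tau_*]}$ converges weakly to $P_p$.

If the average of $\delta_n$ over $V_p$ tends to zero, and if either $\beta<d$ or there is also no directed cycle of length $2n$, then the empirical measure of these paths over $V_p$ converges weakly in probability to $P_p$. For the hierarchical network, this holds on every bounded time interval as $m,N\to\infty$.

\item In Case (ii), $P_2^m\to P_2$ weakly on every bounded time interval. If $\beta=d$ and $H_1$ is carried by constant paths, then $\mu^2=f+c$, where $f_0=g_2$, $c_0=0$, and
\begin{equation}\label{corrected}
\begin{aligned}
\partial_tf+\nabla\cdot(f\,v^2_t)&=-\kappa\,a_{21}\,\mu^1_{t-\tau_1}f,\\
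\partial_tc+\nabla\cdot(c\,u_{t-\tau_1})&=\kappa\,a_{21}\,\mu^1_{t-\tau_1}f .
\end{aligned}
\end{equation}
Here $u_s:=v^1_s$ for $s\ge0$ and $u_s:=0$ for $s<0$.
\end{itemize}
\end{Theorem}

For bounded Lipschitz influence, the diameter of the support decays exponentially in the mean-field limit \cite{CCP}. At the Newtonian exponent this fails for every positive delay.

\begin{Theorem}\label{main3}
Let $\beta=d$ and assume {\rm(C)}. Then the imitation process satisfies
\[
\supp g_1\subset\supp\mu^1_t\quad\text{for all }t\ge0 .
\]
\end{Theorem}

Remark \ref{ball} gives data covered by this theorem for which \eqref{pde} predicts exponential consensus.

Two questions remain open for the complete network with finitely many agents in both groups. We do not treat $\beta\le d$ beyond time $\tau_*$. For $\beta=d$, we identify the law of each agent but do not prove that the empirical measure concentrates.

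Several of our tools have a history. Measuring basins of attraction by Liouville's theorem is the basic device of gravitational allocation \cite{NSV,CPPR,HPZ}. In particular, Holden, Peres and Zhai \cite{HPZ} show that the time needed to reach one of $n$ fixed sinks on the sphere is exponentially distributed. Lemma \ref{flux} extends the underlying identity to sinks that move, cross and merge. Its proof adapts the potential argument that excludes collisions of point vortices \cite{MP}. The covering argument in Lemma \ref{polar} is in the spirit of Aizenman \cite{Aiz}.

Section \ref{sec2} studies one agent attracted by many moving points. In Section \ref{sec3}, we construct the imitation process and prove Theorem \ref{main2}. Section \ref{sec4} treats freezing and the loss of consensus, and completes the proofs of Theorems \ref{main1} and \ref{main3}.

\section{One agent among many moving sources}\label{sec2}

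Fix $T,C_0>0$. Let $\mathcal C:=C([0,T];\R^d)$ and $K(z):=z/|z|^\beta$. An \emph{environment} is a pair $(b,\Pi)$ with the following properties. The field $b(t,x)$ and its gradient $\nabla_xb$ are continuous, $|b|\le C_0(1+|x|)$, and $b\cdot x\le0$ for $|x|\ge R$. The measure $\Pi$ on $\mathcal C$ has mass at most $C_0$ and is carried by paths in $\bar B_R$. The associated field is
\[
E(t,x):=b(t,x)+\int K(z(t)-x)\,\Pi(dz).
\]
Since $\beta<d+1$, it is bounded in $L^1((0,T)\times B_r)$ by a constant independent of the environment.

We have $E\cdot x\le0$ for $|x|>R$, so the balls $\bar B_r$, $r\ge R$, are forward invariant. Also $|E|\le 2C_0(1+|x|)$ for $|x|\ge R+1$. Hence for each $r$ there is $r'=r'(r,R,C_0,T)$ such that
\begin{equation}\label{back}
\text{an integral curve of $E$ that reaches $\bar B_r$ lies in $B_{r'}$ at all earlier times.}
\end{equation}

\subsection{Discrete environments and volume estimates}

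An environment is \emph{discrete} if $\Pi=\sum_{j=1}^Mw_j\delta_{z_j}$ with $w_j>0$. We call the paths $z_j$ the \emph{sources}. Off the sources, $E$ and $\nabla_xE$ are continuous, and
\begin{equation}\label{div}
\dv E=\dv b+(\beta-d)D,\qquad D(t,x):=\int|z(t)-x|^{-\beta}\,\Pi(dz).
\end{equation}
For a discrete environment, $\dv E$ always denotes this pointwise divergence.

Let $X_t=X_t(\xi)$ be the maximal solution of $\dot X=E(t,X)$, $X_0=\xi$, that avoids the sources. If it exists on $[0,T]$, we set $\sigma:=\infty$. Otherwise it exists on $[0,\sigma)$ with $\sigma\le T$. Since it is bounded, its distance to the finite set $\{z_j(\sigma)\}$ then tends to zero, so it converges to one of these points. We choose an index $\iota$ with $z_\iota(\sigma)=X_\sigma$, with probability proportional to $w_\iota$, and continue by $X_t:=z_\iota(t)$. For $\xi\in\{z_j(0)\}$ we take $\sigma=0$. In this section, $\E$ is the average over $\iota$. We put
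\[
\bar\sigma:=\min\{\sigma,T\},\qquad J_t:=\exp\int_0^t\dv E(s,X_s)\,ds\quad(t<\sigma).
\]
The map $X_t$ is a diffeomorphism from the open set $\{\sigma>t\}$ onto its image, with Jacobian $J_t$. Therefore
\begin{equation}\label{liou}
\int_{B_r\cap\{\sigma>t\}}G(X_t)\,J_t\,d\xi\le\int_{B_r}G(x)\,dx\qquad\text{for }G\ge0,\ r\ge R .
\end{equation}

For $\beta<d$, we call a discrete environment \emph{regular} if its sources are H\"older continuous with exponent $1/\beta$. For $\beta=d$, we call it regular if they are absolutely continuous. No uniform bound on these norms is required, and the sources may intersect. The next two lemmas show that $X$ inherits this regularity, and they describe the captured trajectories.

\begin{Lemma}\label{polar}
Let $\beta<d$ and let the environment be regular. Then the paths $X(\xi)$, $\xi\in B_R$, are $1/\beta$-H\"older with a common constant. Moreover, $\inf_{t<\sigma}J_t=0$ for almost every $\xi\in B_R$ with $\sigma\le T$.
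\end{Lemma}

\begin{proof}
Constants in this proof may depend on the environment. Let $L$ be a H\"older constant of the sources, let $s<t<\sigma$, and set $\ell:=(t-s)^{1/\beta}$. Let $\mathcal B$ be the union of the $M$ balls with centers $z_j(s)$ and radius $(L+1)\ell$. If $u\in[s,t]$ and $X_u\notin\mathcal B$, then all sources are at distance at least $\ell$ from $X_u$, so $|\dot X_u|\le C+C_0\ell^{1-\beta}$.

The function $u\mapsto|X_u-X_s|$ takes every value in $[0,|X_t-X_s|]$. The values taken while $X_u\in\mathcal B$ have measure at most $2M(L+1)\ell$. The others have measure at most $(t-s)(C+C_0\ell^{1-\beta})\le C\ell$. Thus $|X_t-X_s|\le C\ell$. After time $\sigma$ the path is a source, and the first claim follows.

Fix $\theta>0$ and let $t_k:=kT/n$. If $\sigma\in(t_k,t_{k+1}]$, then $|X_{t_k}-z_j(t_k)|\le Cn^{-1/\beta}$ for some $j$. By \eqref{liou}, the set of such $\xi$ with $J_{t_k}\ge\theta$ has measure at most $C\theta^{-1}n^{-d/\beta}$. Summing over $k$ gives
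\[
\bigl|\{\xi\in B_R:\ \sigma\le T,\ \inf_{t<\sigma}J_t\ge\theta\}\bigr|\le C\theta^{-1}n^{1-d/\beta}.
\]
We let $n\to\infty$ and then $\theta\to0$.
\end{proof}

When $\beta=d$, we have $J_t=\exp\int_0^t\dv b(s,X_s)\,ds$. This extends continuously to $t=\bar\sigma$, and it is bounded above and away from zero for $\xi$ in a bounded set.

\begin{Lemma}\label{flux}
Let $\beta=d$ and let the environment be regular. Then $X(\xi)$ is absolutely continuous for almost every $\xi$. For all $t\in[0,T]$ and all nonnegative Borel functions $G$ on $\R^d$, respectively on $[0,T]\times\mathcal C$,
\begin{align}
\int_{\{\sigma>t\}}G(X_t)\,J_t\,d\xi&=\int_{\R^d}G(x)\,dx,\label{onto}\\
\int_{\{\sigma\le T\}}\E\,G(\sigma,z_\iota)\,J_\sigma\,d\xi&=\kappa\int_0^T\!\!\int G(s,z)\,\Pi(dz)\,ds .\label{rate}
\end{align}
\end{Lemma}

\begin{proof}
By \eqref{liou}, $\int_{B_r}\int_0^{\bar\sigma}|E(t,X_t)|\,dt\,d\xi<\infty$. This proves the first claim. We prove the identities in two steps.

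\medskip
\emph{\textbf{Step 1.}} For \eqref{onto}, it suffices to show that for almost every $x\in B_r$ the backward integral curve $Z_s$ with $Z_t=x$ reaches time $0$ without meeting a source. Let $\Phi(x):=|x|^{2-d}/(d-2)$ if $d\ge3$, and $\Phi(x):=-\log|x|$ if $d=2$. Set
\[
U(s,x):=\sum_jw_j\Phi(x-z_j(s)),\qquad W(s,x):=\sum_jw_j\frac{|b(s,x)|+|\dot z_j(s)|}{|x-z_j(s)|^{d-1}} .
\]
Then $E=b+\nabla U$. As long as $Z$ exists, we have for almost every $s$
\[
\frac{d}{ds}U(s,Z_s)=|\nabla U|^2+b\cdot\nabla U+\partial_sU\ge-W(s,Z_s),
\]
and hence
\begin{equation}\label{pot}
U(s,Z_s)\le U(t,x)+\int_s^tW(u,Z_u)\,du .
\end{equation}
By \eqref{back}, $Z$ stays in $B_{r'}$, and by \eqref{div} the Jacobian of $x\mapsto Z_u$ is bounded below. Since $\dot z_j\in L^1(0,T)$, we have $W\in L^1((0,T)\times B_{r'})$. Changing variables, we find that the integral of $W$ along the whole maximal curve $Z$ is finite for almost every $x$. For such $x$, \eqref{pot} keeps $Z$ at a positive distance from the sources. Thus $Z$ extends to time $0$.

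\medskip
\emph{\textbf{Step 2.}} Let $\varphi\in C^1_c([0,T]\times\R^d)$. For almost every $\xi$,
\[
\varphi(\bar\sigma,X_{\bar\sigma})J_{\bar\sigma}-\varphi(0,\xi)=\int_0^{\bar\sigma}\bigl(\partial_t\varphi+\dv(b\varphi)+\nabla U\cdot\nabla\varphi\bigr)(t,X_t)\,J_t\,dt .
\]
We integrate in $\xi$ and use \eqref{onto}. Since $-\Delta\Phi=\kappa\delta_0$, the right-hand side gives
\[
\int\varphi(T,x)\,dx-\int\varphi(0,x)\,dx+\kappa\sum_jw_j\int_0^T\varphi(t,z_j(t))\,dt .
\]
On the left-hand side, the set $\{\sigma>T\}$ contributes $\int\varphi(T,x)\,dx$ to the first term. Therefore
\[
\int_{\{\sigma\le T\}}\varphi(\sigma,X_\sigma)J_\sigma\,d\xi=\kappa\sum_jw_j\int_0^T\varphi(t,z_j(t))\,dt .
\]
This identifies the image of $J_\sigma\,d\xi$ under $(\sigma,X_\sigma)$. Given $(\sigma,X_\sigma)$, the index $\iota$ is drawn in proportion to the weights, and \eqref{rate} follows.
\end{proof}

\subsection{Diffuse environments}

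Let $\beta\le d$. An environment is \emph{diffuse} if the time marginals of $\Pi$ have uniformly bounded densities $\varrho_t$. We then write $v$ for its field. This field is continuous. If $\beta<d$, it is $C^1$ in $x$, and its divergence is given by \eqref{div} and is locally bounded. If $\beta=d$, the classical estimate for Newtonian fields shows that $v$ has the local modulus of continuity $Cr(1+|\log r|)$ in $x$, and
\[
\dv v=\dv b-\kappa\varrho .
\]
In both cases $v$ has a unique flow $Y_t$. By Osgood's lemma, for each ball there is a nondecreasing function $\omega$, with $\omega(0+)=0$, having the following property. If an integral curve $\gamma$ of $v$ and an absolutely continuous path $\tilde\gamma$ stay in the ball on $[0,t]$ and agree at $0$ or at $t$, then
\begin{equation}\label{osg}
\sup_{[0,t]}|\gamma-\tilde\gamma|\le\omega\Bigl(\int_0^t|\dot{\tilde\gamma}(s)-v(s,\tilde\gamma(s))|\,ds\Bigr).
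\end{equation}
The change of variables formula holds for $Y_t$, with Jacobian $\exp\int_0^t\dv v(s,Y_s)\,ds$. For $\beta=d$ this follows by mollifying $v$: the flows converge locally uniformly, their Jacobians are locally bounded above and below, and the divergences converge in $L^1_{\rm loc}$.

Let $Q_\xi$ be the law of the following path. It follows $Y_t(\xi)$ and is captured at rate $\kappa\varrho_t(Y_t(\xi))$. After a capture at time $t$, it follows a path $z$ drawn from $\Pi$ conditioned on $z(t)=Y_t(\xi)$. For $\beta<d$, we simply have $Q_\xi=\delta_{Y(\xi)}$.

For $\beta=d$ there is an explicit formula. Let $\Gamma(t,z)\in\mathcal C$ be the path that is an integral curve of $v$ on $[0,t]$ and equals $z$ on $[t,T]$, and set
\[
I(t,z):=\exp\int_0^t\dv b\bigl(s,\Gamma(t,z)(s)\bigr)\,ds .
\]
Both maps are continuous on $[0,T]\times\mathcal C$. We identify points with constant paths. The Jacobian of $Y_t$ at $\xi$ is the product of $I(t,Y_t(\xi))$ and the survival probability $\exp(-\kappa\int_0^t\varrho_s(Y_s(\xi))\,ds)$. The substitution $x=Y_t(\xi)$ therefore gives, for Borel $F\ge0$,
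\begin{equation}\label{Q}
\int_{\R^d}Q_\xi(F)\,d\xi=\int_{\R^d}\frac{F(\Gamma(T,x))}{I(T,x)}\,dx+\kappa\int_0^T\!\!\int\frac{F(\Gamma(t,z))}{I(t,z)}\,\Pi(dz)\,dt .
\end{equation}
Since $F$ may depend on the starting point, \eqref{Q} determines $Q_\xi$ for almost every $\xi$. In particular, the choice of versions of $\varrho$ and of the conditional laws is irrelevant.

\subsection{The limit of many sources}

We say that $(b^n,\Pi^n)\to(b,\Pi)$ if $\Pi^n\to\Pi$ weakly and $(b^n,\nabla_xb^n)\to(b,\nabla_xb)$ locally uniformly. The next result assumes nothing about the microscopic arrangement of the sources.

\begin{Proposition}\label{core}
Let $\beta\le d$, and let regular discrete environments $(b^n,\Pi^n)$ converge to a diffuse environment $(b,\Pi)$. If $h$ has law $H_p$, then the law of $(h,X^n(h(0)))$ converges weakly to $H_p(dh)\,Q_{h(0)}(d\gamma)$. If $\beta<d$, we also have $\|X^n(\xi)-Y(\xi)\|_\infty\to0$ in measure on $B_R$.
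\end{Proposition}

\begin{proof}
We can write $K$ as a continuous kernel plus a remainder with arbitrarily small norm in $L^1(B_{r+R})$. Hence
\begin{equation}\label{L1}
E^n\to v\quad\text{in }L^1((0,T)\times B_r)\ \text{ for every }r .
\end{equation}
If $\beta<d$, the same argument applies to the kernel $|z|^{-\beta}$, so $\dv E^n\to\dv v$ in the same spaces.

\medskip
\textbf{\emph{Case 1: $\beta<d$.}} Let $\Lambda$ bound $|\dv v|$ on $[0,T]\times\bar B_R$, and let $\theta:=e^{-\Lambda T-1}$. Let $s^n$ be the first time before $\bar\sigma^n$ at which $J^n_t=\theta$, with $s^n:=\bar\sigma^n$ if there is none. By \eqref{liou},
\[
e^n(\xi):=\int_0^{s^n}\bigl(|E^n-v|+|\dv E^n-\dv v|\bigr)(t,X^n_t)\,dt
\]
tends to zero in $L^1(B_R)$. Where $e^n<1$, we have $J^n_t\ge e^{-\Lambda T-e^n}>\theta$ on $[0,s^n)$, so $s^n=\bar\sigma^n$. By Lemma \ref{polar}, almost none of these trajectories is captured. For the uncaptured ones, \eqref{osg} gives $\|X^n-Y\|_\infty\le\omega(e^n)$. Both assertions follow.

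\medskip
\textbf{\emph{Case 2: $\beta=d$.}} Let $F$ be bounded and Lipschitz on $\mathcal C$, and zero on paths that start outside $B_R$. The set $\mathcal S^n:=\{\xi:|X^n_T(\xi)|\le R\}$ contains $B_R$ and $\{\sigma^n\le T\}$. By \eqref{back}, it lies in a ball independent of $n$. On this ball $J^n$ is bounded above and below, uniformly in $n$. By \eqref{liou} and \eqref{L1},
\[
e^n(\xi):=\int_0^{\bar\sigma^n}|E^n-v|(t,X^n_t)\,dt\quad\text{satisfies}\quad\int_{\mathcal S^n}e^n\,d\xi\to0 .
\]
Let $\zeta^n$ be the capturing source if $\sigma^n\le T$, and the constant path $X^n_T$ otherwise. Applying \eqref{osg} backward from $\bar\sigma^n$, we get
\[
\|X^n-\Gamma(\bar\sigma^n,\zeta^n)\|_\infty\le\omega(e^n).
\]
In particular, the bounded ratio $J^n_{\bar\sigma^n}/I(\bar\sigma^n,\zeta^n)$ tends to $1$ in measure on $\mathcal S^n$. Using Lemma \ref{flux}, we obtain
\begin{align*}
\int_{B_R}\E F(X^n)\,d\xi&=\int_{\mathcal S^n}\E\,\frac{F(\Gamma(\bar\sigma^n,\zeta^n))}{I(\bar\sigma^n,\zeta^n)}\,J^n_{\bar\sigma^n}\,d\xi+o(1)\\
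&=\int_{B_R}\frac{F(\Gamma(T,x))}{I(T,x)}\,dx+\kappa\int_0^T\!\!\int\frac{F(\Gamma(t,z))}{I(t,z)}\,\Pi^n(dz)\,dt+o(1).
\end{align*}
The last integrand is continuous, and bounded on paths in $\bar B_R$. Moreover, $F(\Gamma(T,x))=0$ for $|x|>R$, by forward invariance. By \eqref{Q}, the limit is $\int Q_\xi(F)\,d\xi$.

Now take $F(\gamma)=g(\gamma(0))F_1(\gamma)$, with $g$ Lipschitz and compactly supported in $B_R$, and with $F_1$ bounded and Lipschitz. We find
\[
\int g(\xi)\,\E F_1(X^n(\xi))\,d\xi\to\int g(\xi)\,Q_\xi(F_1)\,d\xi .
\]
By density, this holds for every $g\in L^1(B_R)$. Given a bounded Lipschitz function $F_0$ of the history, let $g(\xi)$ be $g_p(\xi)$ times the conditional expectation of $F_0(h)$ given $h(0)=\xi$. This gives convergence against all products $F_0(h)F_1(\gamma)$, which implies weak convergence of the joint law.
\end{proof}

\section{Mean-field limits up to the Newtonian exponent}\label{sec3}

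In this section $\beta\le d$. The delay allows us to apply Proposition \ref{core} successively on the intervals $[0,k\tau_*]$.

\subsection{Construction of the imitation process}

Let $\pi_1,\pi_2$ be probability measures, or zero, on $C([-\tau,T-\tau_*];\bar B_R)$. Write $(S_q\gamma)(t):=\gamma(t-\tau_q)$ for $t\in[0,T]$. We define an environment $\mathcal E_p[\pi]=(b,\Pi)$ on $[0,T]$ by
\[
b(t,x):=\sum_{q\le p}\int\psi_{pq}\bigl(x,S_q\gamma(t)\bigr)\bigl(S_q\gamma(t)-x\bigr)\,\pi_q(d\gamma),\qquad\Pi:=\sum_{q\le p}a_{pq}\,S_q\#\pi_q ,
\]
where $\#$ denotes the push-forward. The constant $C_0$ can be chosen independently of $\pi$. The integrand and its $x$-gradient are jointly continuous in $(t,x,\gamma)$, and bounded for bounded $x$. Hence weak convergence of the measures $\pi_q$ implies convergence of the environments.

\begin{Lemma}\label{exist}
The imitation process exists and is unique. If $\beta<d$, its marginals solve \eqref{pde}.
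\end{Lemma}

\begin{proof}
On $[-\tau,0]$ we must have $P_p=H_p$. Suppose that $P=(P_1,P_2)$ is determined up to time $(k-1)\tau_*$, with bounded densities. Then $\mathcal E_p[P]$ is a diffuse environment on $[0,k\tau_*]$, and its field is $v^p$. Definition \ref{imit} says precisely that, up to time $k\tau_*$, the law $P_p$ is obtained by continuing a history $h$ of law $H_p$ with a path of law $Q_{h(0)}$. This is consistent with the previous step, since the restriction of $Q_\xi$ to $[0,t]$ depends only on the environment up to time $t$.

It remains to bound the new densities. For $\beta<d$, they are transported by a flow with bounded divergence, so they are bounded and solve \eqref{pde}. For $\beta=d$, we apply \eqref{Q} on $[0,t]$ to $F(\gamma)=g_p(\gamma(0))G(\gamma(t))$. This gives $\mu^p_t\le C\|g_p\|_\infty(1+\kappa t\varrho_t)$.
\end{proof}

\subsection{Networks without short cycles}

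\begin{proof}[Proof of Theorem \ref{main2} in Case (i)]
The \emph{data} of an agent are its history and its tie-breaking variable. Let $\mathcal F_i$ be the $\sigma$-algebra generated by the data of all agents other than $i$. By induction on $k$, the path of an agent $j$ up to time $k\tau_*$ depends only on the data of agents reachable from $j$ in at most $k$ steps.

For $1\le k\le n$, let $\pi^i_q$ be the empirical measure of the paths $x_j|_{[-\tau,(k-1)\tau_*]}$, $j\in A_i^q$. On $[0,k\tau_*]$, the path of $i\in V_p$ is the trajectory from $h_i(0)$ in the discrete environment $\mathcal E_p[\pi^i]$. There is no cycle of length at most $k$, so this environment is $\mathcal F_i$-measurable. It is almost surely regular, by induction on $k$ and Lemmas \ref{polar} and \ref{flux}. For $\beta=d$, this uses that the initial opinion of each agent has a density and is independent of that agent's environment.

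For a bounded continuous function $F$ of paths on $[-\tau,k\tau_*]$ and for $i\in V_p$, set
\[
\varepsilon_k(i):=\E\bigl|\E[F(x_i)\mid\mathcal F_i]-P_p(F)\bigr| .
\]
We claim that, for $0\le k\le n$, for every $F$, and along every sequence of admissible networks and agents,
\begin{equation}\label{claim}
\delta_k(i)\to0\quad\text{implies}\quad\varepsilon_k(i)\to0 .
\end{equation}
For $k=0$, we have $\varepsilon_0=0$.

\medskip
\emph{\textbf{Step 1.}} Suppose that \eqref{claim} holds at level $k$ and that there is no cycle of length at most $2k$. Let $A\subset V_q$ and $\bar F:=F-P_q(F)$. Of two distinct agents $j,l\in A$, at least one, say $j$, is not reachable from the other in at most $k$ steps. Then $\bar F(x_l)$ is $\mathcal F_j$-measurable, so $|\E\bar F(x_j)\bar F(x_l)|\le\|\bar F\|_\infty\varepsilon_k(j)$. It follows that
\[
\E\Bigl|\frac1{|A|}\sum_{j\in A}\bar F(x_j)\Bigr|^2\le\frac{\|\bar F\|_\infty^2}{|A|}+\frac{2\|\bar F\|_\infty}{|A|}\sum_{j\in A}\varepsilon_k(j).
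\]
Assume that $|A|\to\infty$ and that the average of $\delta_k$ over $A$ tends to zero. Since $\varepsilon_k$ is bounded, \eqref{claim} and Markov's inequality show that the right-hand side tends to zero. Testing against a countable convergence-determining family, we conclude that the empirical measure of the paths in $A$, up to time $k\tau_*$, converges in probability to $P_q$.

\medskip
\emph{\textbf{Step 2.}} Suppose that \eqref{claim} holds at level $k-1$, where $k\le n$, and let $\delta_k(i)\to0$. Then $|A_i^q|\to\infty$, and the average of $\delta_{k-1}$ over $A_i^q$ tends to zero. Since $2(k-1)<2n$, Step 1 gives $\pi^i_q\to P_q$ in probability. Thus $\mathcal E_p[\pi^i]$ converges in probability to the diffuse environment $\mathcal E_p[P]$. Conditionally on $\mathcal F_i$, the environment is fixed and $h_i$ has law $H_p$. Proposition \ref{core} therefore gives $\E[F(x_i)\mid\mathcal F_i]\to P_p(F)$ in probability. This proves \eqref{claim} at level $k$.

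\medskip
At level $n$, \eqref{claim} gives the convergence of the law of $x_i$. If there is no cycle of length $2n$, Step 1 with $A=V_p$ gives the convergence of the empirical measure. Note that $|V_p|\to\infty$, because $\delta_n\ge1/|V_p|$ on $V_p$.

Finally, let $\beta<d$, and let $\bar x_i$ be the continuation of $h_i$ by the flow of $v^p$. The last assertion of Proposition \ref{core}, used as in Step 2, shows that $\E\|x_i-\bar x_i\|_\infty\to0$ whenever $\delta_n(i)\to0$. The paths $\bar x_i$, $i\in V_p$, are independent with law $P_p$. The empirical measure then converges by Markov's inequality and the law of large numbers.
\end{proof}

\subsection{Many leaders and a continuum of followers}

\begin{proof}[Proof of Theorem \ref{main2} in Case (ii)]
Let $P^m_1$ be the empirical measure of the leaders' paths. These paths are Lipschitz because $a_{11}=0$. Since $a_{22}=0$, the environment $\mathcal E_2[P^m]$ is discrete and regular, and it defines $P^m_2$ by steps of length $\tau_*$.

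By assumption, $P^m_q\to P_q$ up to time $0$. Suppose that this holds up to time $(k-1)\tau_*$. On $[0,k\tau_*]\times\bar B_R$, the field acting on a leader converges to the Lipschitz field $v^1$, uniformly in $(t,x)$ and in the leader. By Gr\"onwall's inequality, $P^m_1\to P_1$ up to time $k\tau_*$. Moreover, $\mathcal E_2[P^m]\to\mathcal E_2[P]$ on $[0,k\tau_*]$, so Proposition \ref{core} gives $P_2^m\to P_2$ up to that time.

Let now $\beta=d$ and let the leaders' histories be constant. A path $Z$ of law $P_1$ solves $\dot Z_s=u_s(Z_s)$. A follower thus moves with the field $v^2_t$ until it switches, at rate $\kappa a_{21}\mu^1_{t-\tau_1}$, to the field $u_{t-\tau_1}$. Let $f$ and $c$ be the densities of the free and of the captured followers. The forward equations of this switching process are \eqref{corrected}.
\end{proof}

\section{Freezing and loss of consensus}\label{sec4}

In this section we assume (C), except when we prove assertions (i) and (ii) of Theorem \ref{main1}. We write $\xi_i:=x_i(0)$. The sets $O_p:=\{g_p>0\}$ are open, and $g_p$ is bounded below by a positive constant on each compact subset of $O_p$.

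\subsection{Fast capture above the Newtonian exponent}

The next lemma controls all agents in a compact set at once. This is why cycles in the network cause no difficulty when $\beta>d$.

\begin{Lemma}\label{fast}
Let $\beta>d$ and consider the complete network. Let $\mathcal K\subset O_p$ be compact and let $\eta>0$. With probability tending to $1$ as $|V_p|\to\infty$, every agent $i\in V_p$ with $\xi_i\in\mathcal K$ is captured before time $\tau_*$, and stays within distance $\eta$ of $\xi_i$ until then.
\end{Lemma}

\begin{proof}
Let $M:=|V_p|$. We may assume that $\mathcal K+\bar B_{2\eta}\subset O_p$. Fix $i\in V_p$. On $[0,\tau_*]$, its environment is independent of $\xi_i$, and its sources are fixed points $\xi_j$. Constants below do not depend on $m$, $N$ or $i$.

\medskip
\emph{\textbf{Step 1.}} Let $r:=M^{-1/(2d)}$, and cover $\mathcal K+\bar B_\eta$ by $O(r^{-d})$ balls of radius $r$ centered in this set. For large $M$, each ball has $g_p$-mass at least $cr^d$. By Chernoff's bound, outside an event of probability $O(\sqrt M e^{-c\sqrt M})$, each ball contains at least $c'Mr^d$ points $\xi_j$ with $j\in V_p\setminus\{i\}$. We fix the data of the other agents with this property. Since $a_{pp}>0$,
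\[
D\ge\lambda:=c''r^{d-\beta}=c''M^{(\beta-d)/(2d)}\quad\text{on }\mathcal K+\bar B_\eta .
\]
H\"older's inequality gives $|E|\le C+C_0^{1/\beta}D^{1-1/\beta}$. For large $M$, \eqref{div} gives $\dv E\ge\frac{\beta-d}2D$ on $\mathcal K+\bar B_\eta$. On this set we therefore have
\begin{equation}\label{expand}
\dv E\ge c\lambda,\qquad|E|\le C\lambda^{-1/\beta}\dv E .
\end{equation}

\emph{\textbf{Step 2.}} For $\xi\in\mathcal K$, let $s$ be the minimum of $\sigma$, of $\tau_*$, and of the first time at which $|X_t-\xi|=\eta$. On $[0,s)$, the Jacobian $J_t$ is increasing and $J_t\ge e^{c\lambda t}$. By \eqref{liou} at time $\tau_*/2$, the set $\{s=\tau_*\}$ has measure at most $Ce^{-c\lambda\tau_*/2}$.

We split the length of $X|_{[0,s)}$ into two parts. By \eqref{expand}, the length traveled while $J_t\le M^2$ is at most $2C\lambda^{-1/\beta}\log M$. This is less than $\eta/2$ for large $M$. For the remaining length, \eqref{liou} gives
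\[
\int_{\mathcal K}\int_0^s\mathbf 1_{\{J_t>M^2\}}|E(t,X_t)|\,dt\,d\xi\le M^{-2}\|E\|_{L^1((0,\tau_*)\times B_R)}\le CM^{-2}.
\]
So this part is also less than $\eta/2$, outside a set of measure $O(M^{-2})$. Off the two exceptional sets, $s=\sigma<\tau_*$. Since $g_p$ is bounded, agent $i$ violates the conclusion with probability $O(M^{-2})$. A union bound over $V_p$ ends the proof.
\end{proof}

\subsection{Persistence of the support: Proof of Theorem \ref{main3}}

Fix $x_0\in O_1$, and let $\mathcal U_{k,\epsilon}$ be the set of paths with $|\gamma(t)-x_0|<\epsilon$ on $[-\tau,k\tau_1]$. We show by induction on $k$ that $P_1(\mathcal U_{k,\epsilon})>0$ for every $\epsilon>0$. For $k=0$, this holds because the histories are constant.

Assume it at level $k$, and take $\epsilon$ so small that $g_1\ge c>0$ on $x_0+B_\epsilon$. We use the environment $\mathcal E_1[P]$ with $T=(k+1)\tau_1$, for which $\Pi=a_{11}S_1\#P_1$. If $\gamma\in\mathcal U_{k,\epsilon/2}$, then $S_1\gamma$ stays within $\epsilon/2$ of $x_0$ on $[0,T]$. The field $v^1$ is locally bounded. Hence there is $t_0\in(0,T]$ such that $\Gamma(t,S_1\gamma)$ stays within $\epsilon$ of $x_0$ for all such $\gamma$ and all $t\le t_0$. By \eqref{Q},
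\[
P_1(\mathcal U_{k+1,\epsilon})\ge\kappa a_{11}\int_0^{t_0}\!\!\int_{\mathcal U_{k,\epsilon/2}}\frac{g_1\bigl(\Gamma(t,S_1\gamma)(0)\bigr)}{I(t,S_1\gamma)}\,P_1(d\gamma)\,dt>0 .
\]
Thus $O_1\subset\supp\mu^1_t$ for every $t\ge0$. Since $\supp g_1=\bar O_1$, the theorem follows. \qed

\begin{Remark}\label{ball}
Let $\Psi_{11}(x,y)=|x-y|^{-d}$ and let $g_1$ be uniform on the unit ball. By Newton's theorem, the uniform law on $B_r$ generates the field $-x/r^d$ inside $B_r$. The solution of \eqref{pde} for the leaders is therefore uniform on $B_{r(t)}$, where
\[
\dot r(t)=-\frac{r(t)}{r(t-\tau_1)^d},\qquad\text{so that}\quad r(t)\le e^{-t}.
\]
In contrast, the support of the imitation process contains $\bar B_1$ at all times. On $[0,\tau_1]$ this process is $X_t=e^{-\min\{t,\sigma\}}X_0$, where $\sigma$ is exponential with rate $\kappa/|B_1|=d$ and independent of $X_0$. Hence
\[
\E|X_t|^2=\frac{d+2e^{-(d+2)t}}{d+2}\,\E|X_0|^2,\qquad0\le t\le\tau_1,
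\]
whereas \eqref{pde} predicts the factor $e^{-2t}$.
\end{Remark}

\subsection{The sharp threshold: Proof of Theorem \ref{main1}}

The complete network has no cycle of length $1$, and $\delta_1\le\frac1{m-1}+\frac1{N-1}$. Assertions (i) and (ii) therefore follow from Theorem \ref{main2} with $n=1$.

\medskip
\emph{\textbf{Step 1.}} We prove (iii). Choose $n$ with $n\tau_*\ge T$. Let $O:=O_1$ if $p=1$, and $O:=O_2\setminus\partial O_1$ if $p=2$. This is an open set of full $g_p$-measure. Take a compact set $\mathcal K\subset O$, and $\eta>0$ so small that $\mathcal K':=\mathcal K+\bar B_{n\eta}\subset O$. Then $\mathcal K'\cap O_1$ is compact, and almost surely all leaders start in $O_1$. So, with probability tending to $1$, the conclusion of Lemma \ref{fast} holds for every agent of a group $q\le p$ that starts in $\mathcal K'$.

On this event, we claim that for $0\le k\le n$ every such agent $l$ with $\xi_l\in\mathcal K+\bar B_{(n-k)\eta}$ satisfies
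\[
|x_l(t)-\xi_l|\le k\eta\quad\text{for }-\tau\le t\le k\tau_* .
\]
This is clear for $k=0$. Let $k\ge1$. The bound holds until the capture time $\sigma<\tau_*$. If $j\in V_q$ is the captor, then $x_l(\sigma)=\xi_j$, so $|\xi_j-\xi_l|\le\eta$ and the claim at level $k-1$ applies to $j$. For $\sigma\le t\le k\tau_*$, we get
\[
|x_l(t)-\xi_l|\le|x_j(t-\tau_q)-\xi_j|+\eta\le k\eta .
\]
This proves the claim. Taking $k=n$ gives
\[
\limsup_{m,N\to\infty}\ \mathbb P\Bigl(\sup_{0\le t\le T}|x_i(t)-\xi_i|>n\eta\Bigr)\le\int_{\R^d\setminus\mathcal K}g_p\,dx .
\]
Since $\eta$ can be taken arbitrarily small and $\mathcal K$ can exhaust $O$, assertion (iii) follows.

\medskip
\emph{\textbf{Step 2.}} If $\beta<d$, the limit solves \eqref{pde} by Lemma \ref{exist}. Let $\beta\ge d$, and let $\mu_t$, $0\le t\le\tau_*$, be the limiting distribution of the leaders. Put $R_0:=\max_{\supp g_1}|x|$. All leaders stay in $\bar B_{R_0}$. By Theorem \ref{main3} if $\beta=d$, and by (iii) if $\beta>d$,
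\begin{equation}\label{sandwich}
\supp g_1\subset\supp\mu_t\subset\bar B_{R_0}.
\end{equation}
On $[0,\tau_*]$, the field $v^1$ in \eqref{vel} is the continuous, time-independent field generated by $g_1$. It satisfies $v^1(x)\cdot x<0$ for $|x|=R_0$. Hence there are $c>0$ and $t_0\in(0,\tau_*]$ such that
\[
2v^1(x)\cdot x\le-c\quad\text{for }R_0^2-ct_0\le|x|^2\le R_0^2 .
\]
Suppose that $\mu_t$ solves \eqref{pde} weakly. We use a $C^1$ test function equal to $\varphi(t,x):=(|x|^2+ct-R_0^2)_+^2$ near $\bar B_{R_0}$. On $[0,t_0]\times\bar B_{R_0}$, we have $\varphi(0,\cdot)=0$ and $\partial_t\varphi+v^1\cdot\nabla\varphi\le0$. Thus $\int\varphi(t,x)\,\mu_t(dx)=0$, which means that $\mu_t$ is supported in $\{|x|^2\le R_0^2-ct\}$ for $0<t\le t_0$. This contradicts \eqref{sandwich} and finishes the proof. \qed

\end{document}
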